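# A fourth-moment proof of the consistency of the Fraiman–Muniz depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

For an i.i.d. sample of continuous real-valued processes on $[0,1]$, the empirical depth of Fraiman and Muniz (2001) converges almost surely to the population depth, uniformly over all curves. We give a self-contained proof of this known result from one deterministic inequality and the fourth moment of a binomial variable. It needs no entropy bound, Glivenko–Cantelli theorem or law of large numbers, and neither of the two original regularity assumptions. The trimmed mean is then consistent if the threshold retains positive probability, the depth has no atom at the threshold, and an integrability condition holds. An example shows that the condition on atoms, which is absent from the original statement, cannot be omitted.

**Key Words:** Functional data, integrated depth, strong consistency, trimmed means.

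**AMS subject classification:** 62G05, 62G20, 60F15.

## 1 Introduction

For a single relative frequency, the strong law has a very short proof, which goes back to Cantelli (1917). The fourth moment of the error is $O(n^{-2})$, so the fourth powers of the errors are almost surely summable.

Ranking curves calls for a uniform statement. Fraiman and Muniz (2001) measure the centrality of a curve by integrating a univariate depth over time. Their main result, Theorem 3.1, states that the empirical depth converges uniformly over a class of Lipschitz functions, and from it they derive the consistency of a trimmed mean. Depths of this kind have since been studied by Cuevas and Fraiman (2009), Nagy, Gijbels, Omelka and Hlubinka (2016), Nagy and Ferraty (2019) and Wang (2024), among others. Two methods of proof are relevant here.

**Entropy.** The original proof approximates Lipschitz functions by polygonal ones, estimates random covering numbers, and applies a uniform law of large numbers from Pollard (1984). It requires Lipschitz paths and a non-concentration condition. Wang (2024) adapts it to partially observed curves.

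**Marginal suprema.** The simplest earlier proof that we know is that of Nagy et al. (2016), who removed both assumptions and also treated other depths and multivariate curves. In the present setting, it bounds the error by $\int_0^1K_n(t)\,dt$, where $K_n(t)$ is the Kolmogorov distance between the empirical and the true marginal distribution at time $t$. The Glivenko–Cantelli theorem gives $K_n(t)\to0$ outside a null set that depends on $t$. One then checks that $K_n$ is jointly measurable, exchanges the null sets by Fubini's theorem, and applies dominated convergence. The Dvoretzky–Kiefer–Wolfowitz inequality can replace these limit arguments, but it is a deeper result than the one it replaces (see Le Boudec 2026 for a recent proof).

In this paper we show that Cantelli's computation is the only probabilistic estimate needed. By monotonicity, an error of size $d$ in a distribution function at one point forces comparable errors on a range of quantile levels of length comparable to $d$. Consequently, the fifth power of the depth error at *any* curve is bounded by an *average* of fourth powers of binomial errors. This average has expectation $O(n^{-2})$, and the theorem follows.

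Written out in full, the proof by marginal suprema has five steps:

1. the strong law for frequencies;
2. its extension to the Glivenko–Cantelli theorem by a grid of quantiles;
3. the joint measurability of the supremum;
4. the exchange of null sets;
5. the passage to the limit under the integral.

Our proof keeps the computation behind step 1 and replaces steps 2–5 by one inequality. The whole argument is about as long as a textbook proof of the Glivenko–Cantelli theorem alone, and it gives an explicit bound for every $n$.

The ingredients are classical. Bounding a supremum by an integral through monotonicity is a familiar device in discrepancy theory; see LeVeque (1965) and Niederreiter, Tichy and Turnwald (1990). Our contribution is to combine this device with Cantelli's argument in the functional setting.

Section 2 fixes the notation and Section 3 states the results. Section 4 shows that the original statement on trimmed means needs a correction. The proofs of both theorems are given in the Appendix.

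## 2 Functional depth and trimmed means

Let $X_1,X_2,\ldots$ be i.i.d. real-valued processes on $[0,1]$ with continuous paths, and let $Q$ be their law on $C[0,1]$. Write

$$F_t(u)=P(X_1(t)\le u),\qquad F_{n,t}(u)=\frac1n\sum_{i=1}^n\mathbf 1\{X_i(t)\le u\}.$$

For a Borel function $x:[0,1]\to\mathbb R$, put

$$J(x)=\int_0^1F_t(x(t))\,dt,\qquad I(x)=1-\int_0^1\Big|\frac12-F_t(x(t))\Big|\,dt. \tag{2.1}$$

The number $I(x)$ is the depth of $x$. The empirical versions $J_n$ and $I_n$ have $F_{n,t}$ in place of $F_t$.

The evaluation map $(t,y)\mapsto y(t)$ is continuous on $[0,1]\times C[0,1]$. Hence, by Tonelli's theorem, $F_t(u)$ and its left limit $F_t(u^-)=Q\{y:y(t)<u\}$ are Borel in $(t,u)$. All the integrands below are therefore jointly measurable.

For a fixed threshold $\beta>0$, the sample and population trimmed means are

$$\hat\mu_n=\frac{\sum_{i=1}^n\mathbf 1\{I_n(X_i)\ge\beta\}X_i}{\sum_{i=1}^n\mathbf 1\{I_n(X_i)\ge\beta\}},\qquad 
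\mu=\frac{E(\mathbf 1\{I(X_1)\ge\beta\}X_1)}{P(I(X_1)\ge\beta)}, \tag{2.2}$$

with $\hat\mu_n=0$ if no curve is retained.

## 3 Strong consistency results

Fraiman and Muniz (2001) work under the following assumptions, which we record for comparison.

**H1.** The paths of $X_1$ belong to the set $Lip[0,1]$ of functions with Lipschitz constant at most a given large $A$.

**H2.** For some $c>0$, all $u\in Lip[0,1]$ and all $\epsilon>0$,
$$E\big(\lambda\{t:u(t)\le X_1(t)\le u(t)+c\epsilon\}\big)<\epsilon/2,$$
where $\lambda$ is Lebesgue measure.

Our first theorem needs neither of them.

**Theorem 3.1.** *Let $X_1,X_2,\ldots$ be i.i.d. with continuous paths. There are random variables $W_n\ge0$ with $E(W_n)\le6/n^2$ such that, for all Borel functions $x$ simultaneously,*

$$\max\{|J_n(x)-J(x)|,\ |I_n(x)-I(x)|\}\le(5W_n)^{1/5}. \tag{3.1}$$

*Moreover $W_n\to0$ a.s., so that*

$$\lim_{n\to\infty}\sup_x|J_n(x)-J(x)|=0\quad\text{and}\quad\lim_{n\to\infty}\sup_x|I_n(x)-I(x)|=0\quad a.s. \tag{3.2}$$

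Restricting the suprema to $Lip[0,1]$ gives both conclusions of Theorem 3.1 of Fraiman and Muniz (2001). Their Theorem 3.2 assumes that $J_n$ converges uniformly on the space of paths. By (3.2), that assumption always holds.

For the trimmed mean, let $\|x\|$ denote either $\sup_t|x(t)|$ or $|x(t_0)|$ for a fixed $t_0$. We use two further assumptions.

**H3.** $P(I(X_1)\ge\beta)>0$ and $P(I(X_1)=\beta)=0$.

**H4.** $E(\|X_1\|\mathbf 1\{I(X_1)\ge\beta-\delta_0\})<\infty$ for some $\delta_0>0$.

**Theorem 3.2.** *Let $X_1,X_2,\ldots$ be i.i.d. with continuous paths. Under H3 and H4, $\|\hat\mu_n-\mu\|\to0$ a.s.*

**Remark 3.1.** H3 and H4 do not appear in the original statement, but the original proof relies on them. The first part of H3 is needed to define $\mu$. The last step of that proof uses $E\|X_1\|<\infty$, which implies H4, and takes a limit that vanishes only when $P(I(X_1)=\beta)=0$. Cholaquidis, Fraiman, Moreno and Perera (2025) state this last condition explicitly for multivariate data. Section 4 shows that the theorem is false without it, even under H1 and H2.

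**Remark 3.2.** Under H1, assumption H4 holds whenever $\mu$ exists.

If $\beta\le1/2$, nothing is trimmed. The existence of $\mu$ then gives $E|X_1(0)|<\infty$, and $\|X_1\|\le|X_1(0)|+A$.

If $\beta>1/2$, take $\eta,\delta_0>0$ with $1/2+\eta<\beta-\delta_0$, and $M$ with $P(\sup_t|X_1(t)|>M)\le\eta$. A function $x\in Lip[0,1]$ with $\sup_t|x(t)|>M+A$ stays above $M$ or stays below $-M$, so $I(x)\le1/2+\eta$. Thus the variable in H4 is bounded by $M+A$.

## 4 An example with an atom at the threshold

Let $w(s)$ be the distance from $s$ to the nearest integer, and set

$$X_i(t)=L_i+w(t+\Theta_i).$$

Here $\Theta_i$ is uniform on $[0,1]$, $P(L_i=0)=1/4$, $P(L_i=2)=3/4$, and all these variables are independent. Call a curve *low* if $L_i=0$ and *high* otherwise. The paths are 1-Lipschitz, and $X_1(t)$ has a density bounded by $3/2$. So H1 holds for $A\ge1$, and H2 holds with $c=1/4$.

As $t$ runs through $[0,1]$, the value $F_t(X_i(t))$ is uniformly distributed on $[0,1/4]$ for a low curve and on $[1/4,1]$ for a high one. The corresponding depths are $5/8$ and $19/24$. Take $\beta=5/8$. Every curve has depth at least $\beta$, so $\mu(t)=E(X_1(t))=7/4$.

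Let $N_n$ be the number of low curves among the first $n$. Almost surely the phases are distinct, and then two low curves meet at only finitely many points. Since $w(s+1/2)=1/2-w(s)$, each lies below the other for exactly half of the time. Therefore, when $N_n\le n/2$, every low curve in the sample has

$$I_n(X_i)=\frac12+\int_0^1F_{n,t}(X_i(t))\,dt=\frac12+\frac{N_n+1}{2n}.$$

The centred random walk $N_n-n/4$ is almost surely below $-1$ infinitely often. At those times all the low curves are discarded. By Theorem 3.1, all the high curves are retained once $n$ is large. Hence, almost surely, there are infinitely many $n$ for which $\hat\mu_n(t)\ge2>\mu(t)$ for all $t$.

## Appendix

**Lemma A.1.** *Let $F$ and $G$ be distribution functions on $\mathbb R$, and let $H=G-F$. For every $u$,*

$$|H(u)|^5\le5\int\big[H(v)^4+H(v^-)^4\big]\,dF(v).$$

*Proof.* For $0<s<1$, let $q(s)=\min\{v:F(v)\ge s\}$. Then $q(s)\le u$ if and only if $s\le F(u)$. Thus $q$ maps Lebesgue measure to $dF$, and $F(q(s)^-)\le s\le F(q(s))$.

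Take $s$ strictly between $F(u)$ and $G(u)$.

- If $G(u)<s<F(u)$, then $q(s)\le u$, so $-H(q(s))\ge s-G(u)>0$.
- If $F(u)<s<G(u)$, then $q(s)>u$, so $H(q(s)^-)\ge G(u)-s>0$.

In both cases $H(q(s))^4+H(q(s)^-)^4\ge(s-G(u))^4$. The integral of the right side over these $s$ is $|H(u)|^5/5$. $\square$

**Proof of Theorem 3.1.**

Put $H_{n,t}=F_{n,t}-F_t$ and

$$W_n=\int_0^1\!\!\int\big[H_{n,t}(y(t))^4+H_{n,t}(y(t)^-)^4\big]\,Q(dy)\,dt,$$

where the left limit is taken in the argument of $H_{n,t}$. Under $Q$, the variable $y(t)$ has distribution function $F_t$.

By (2.1), both errors in (3.1) are at most $\int_0^1|H_{n,t}(x(t))|\,dt$. Jensen's inequality and Lemma A.1 give

$$\Big(\int_0^1|H_{n,t}(x(t))|\,dt\Big)^5\le\int_0^1|H_{n,t}(x(t))|^5\,dt\le5W_n,$$

which is (3.1).

For fixed $t$ and $v$, each of $H_{n,t}(v)$ and $H_{n,t}(v^-)$ is an average of $n$ i.i.d. centred variables $\xi_i$ with $|\xi_i|\le1$. Its fourth moment is

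$$\frac{nE(\xi_1^4)+3n(n-1)\big(E(\xi_1^2)\big)^2}{n^4}\le\frac3{n^2}.$$

By Tonelli's theorem, $E(W_n)\le6/n^2$. So $\sum_nW_n$ has finite expectation, and $W_n\to0$ a.s. $\square$

**Proof of Theorem 3.2.**

This is the argument of Fraiman and Muniz (2001), with its assumptions made explicit. We use the strong law in a separable Banach space (Mourier 1953): averages of i.i.d. elements with integrable norm converge a.s. in norm to their mean. For $\|x\|=|x(t_0)|$ the real-valued strong law suffices.

Let $h_i$ be $X_i$ for all $i$, or the constant function $1$ for all $i$. Fix $0<\delta\le\delta_0$. By (3.2), almost surely, for all large $n$ the indicators $\mathbf 1\{I_n(X_i)\ge\beta\}$ and $\mathbf 1\{I(X_i)\ge\beta\}$ can differ only when $|I(X_i)-\beta|\le\delta$. The strong law then gives, almost surely,

$$\limsup_{n\to\infty}\Big\|\frac1n\sum_{i=1}^n\mathbf 1\{I_n(X_i)\ge\beta\}h_i-E\big(\mathbf 1\{I(X_1)\ge\beta\}h_1\big)\Big\|\le E\big(\|h_1\|\mathbf 1\{|I(X_1)-\beta|\le\delta\}\big).$$

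Let $\delta\to0$ along a sequence. By H3, H4 and dominated convergence, the right side tends to zero. Thus the numerator and denominator of $\hat\mu_n$, each divided by $n$, converge to those of $\mu$. The limiting denominator is positive by H3. $\square$
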